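# STABILITY AND QUASI-OPTIMALITY OF MODEL SWITCHING FOR GAS FLOW IN PIPE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gas network simulations that switch each pipe in time between the semilinear isothermal model and the stationary algebraic model. The pipes are horizontal and of equal cross section, and at least one node has a prescribed pressure. On a finite horizon, the maximal error is shown to be equivalent to the largest distance of the exact flow from a stationary state, taken over the pipes and times at which the stationary model is used. This requires that the distance is small and that these pipes satisfy an explicit friction condition. The constants do not depend on the number or spacing of the switches. At small Mach numbers and maximal node degree $d$, the condition asks that the friction number exceed $(d-2)/(d-1)$. This threshold is sharp on compressor-free graphs with two adjacent junctions of degree $d\ge3$: below it, $O(\log(1/\eta))$ switches can amplify a defect $\eta$ to order one. For sufficiently large friction and flows that remain close to stationary states, the constants are also independent of the horizon. Where these estimates hold, optimal model switching with a small maximum norm tolerance reduces to thresholding on each pipe, up to a constant factor in the tolerance.

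**Keywords.** Gas Networks, Model Adaptivity, Switching Systems, Quasi-Optimality, Maximum Principles

## 1. Introduction

Supply networks for gas, water or heat are often too large to be simulated with the most detailed flow model everywhere and at all times. For gas there is a hierarchy of pipe models, ranging from the Euler equations to an algebraic pressure drop law, see e.g. [3], and adaptive solvers move through this hierarchy during a simulation [6, 7, 8]. Rüffler, Mehrmann and Hante [16] posed the choice of models as an optimal switching control problem. They replace the stationary model by a hyperbolic one with a small parameter and seek switching sequences that satisfy a first order optimality condition. This leaves two questions open. Does a simulation remain accurate under arbitrarily many switches if each single simplification is accurate? Can the combinatorial problem be solved with a global guarantee?

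Error control for transient networks has so far been a posteriori. The adjoint estimators in [7, 8] approximate the error in an output functional, and the resulting selection problem generalizes the knapsack problem [6]. Adaptive model selection has been analyzed for stationary networks in [14], and rigorous residual bounds exist for other hierarchies [10, 11]. Damped waves on networks with a fixed model are treated in [9], and hyperbolic systems with switching coefficients or boundary conditions in [1, 5]. We are not aware of an a priori bound for the gas hierarchy that is uniform in the switching signal. The difficulty is that a switch replaces the state of a whole pipe by a profile determined from point values at its ends. This operation is unbounded in $L^2$, and a direct estimate in the maximum norm loses a constant factor at every switch.

The main contribution of this paper is a stability theory that answers both questions for the semilinear and the stationary model, in the maximum norm and for small errors. We consider horizontal pipes of equal cross section and networks with at least one pressure node. The decisive quantity is the friction number $2\theta L|v|/c$, where $\theta$ is the friction coefficient, $L$ the pipe length, $v$ the gas velocity and $c$ the speed of sound.

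Above an explicit threshold for this number, the switched simulation on a finite horizon is as accurate, up to a constant, as any function that is stationary on the same pipes at the same times (Theorem 3.1). This is an analogue of Céa's lemma. The threshold cannot be lowered in the limit of small Mach numbers (Theorem 4.1). For large friction numbers and nearly stationary flows, the constant is uniform in time (Theorem 5.1). In both regimes, a thresholding rule attains the error $C\delta$ at no more than the globally minimal cost of attaining the error $\delta$ (Corollary 6.1).

The finite horizon proof reads rapid switching as an asynchronous iteration. It uses the weighted maximum norm argument of Chazan and Miranker [4] within a waveform relaxation [13]. Asynchronous iterations in wave variables also appear in [17]. The long time proof uses a variant of Laplace's transformation of hyperbolic equations. For classical hyperbolic maximum principles see [15, Chapter 4].

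Section 2 introduces the models and the switching problem. Section 3 proves the error estimate, and Section 4 shows that its threshold is sharp. Section 5 treats long horizons, including the regularized model of [16]. Section 6 gives the solution method, and Section 7 concludes.

## 2. Gas network modeling

2.1. **Two models for a single pipe.** We use units in which $c=1$. On pipe $j$, with length $L_j$ and friction coefficient $\theta_j>0$, the *dynamic model* for the density $\varrho$ and the flux $q$ is
$$\partial_t\varrho+\partial_xq=0,\qquad \partial_tq+\partial_x\varrho=-\theta_j\frac{q|q|}{\varrho}. \tag{1}$$
The *stationary model* consists of its time independent solutions,
$$q=\text{const},\qquad \varrho(x)^2=\varrho(0)^2-2\theta_jx\,q|q|. \tag{2}$$
Let $\mathcal M_j$ be the set of solutions of (2) with positive density on $[0,L_j]$. For $z=(\varrho,q)$ we put $|z|=\max\{|\varrho+q|,|\varrho-q|\}$, and $\|\cdot\|$ is the supremum over $x$ and over the pipes. The *Mach number* and the *friction number* are
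$$\mathrm{Ma}=|q|/\varrho,\qquad R_j=2\theta_jL_j\,\mathrm{Ma}.$$

2.2. **Networks with junctions and compressors.** The network is a finite connected graph with $n$ pipes and no self-loops. A *port* is an end of a pipe. We write $i\in v$ if port $i$ lies at node $v$, and $i'$ for the other end of the same pipe. Let $\varrho_i$ be the density at port $i$ and $q_i$ the flux *into* the pipe. The incoming and outgoing characteristic values are $u_i=\varrho_i+q_i$ and $w_i=\varrho_i-q_i$.

As in [16], compressors are represented by constant factors $\alpha_i>0$, and
$$\alpha_i\varrho_i=p_v\quad\text{for all }i\in v,\qquad \sum_{i\in v}q_i=-q^v. \tag{3}$$
At a *free node*, the outflow $q^v(t)$ is prescribed. At a *pressure node*, $p_v(t)$ is prescribed instead. We assume throughout that there is at least one pressure node.

For a port $i$ at a free node $v$ set
$$d_i=\sum_{k\in v}\alpha_i/\alpha_k,\qquad m_i=1-1/d_i.$$
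Without a compressor, $d_i$ is the degree of $v$. Let $d\ge2$ be an upper bound for all $d_i$. At pressure nodes set $m_i=1$.

Define $N_{ik}=1-m_i$ if $i\ne k$ lie at the same node, and $N_{ik}=0$ otherwise. At a free node we have $\sum_{i\in v}1/d_i=1$, so (3) is equivalent to $d_i\varrho_i=\sum_{k\in v}w_k-q^v$ for all $i\in v$. The coupling conditions at all nodes therefore take the form
$$\beta_i(z):=m_iw_i+q_i=\sum_kN_{ik}w_k+\text{prescribed data}. \tag{4}$$

2.3. **The model switching problem.** A *switching signal* is a map $\mu:(0,T]\to\{0,1\}^n$ that is constant on each interval $(\tau_{k-1},\tau_k]$ of some finite partition. A *solution* with initial state $z_0$ is a bounded Borel function $z$ with $z(0)=z_0$ and $\inf\varrho>0$ that has the following properties.

- The coupling conditions hold for every $t>0$.
- If $\mu_j(t)=0$, then $z^j(t)\in\mathcal M_j$.
- If $\mu_j=1$ on $(t',t'']$, then (1) holds in integrated form along every characteristic segment in $[t',t'']\times[0,L_j]$.

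Thus a pipe that returns to the dynamic model starts from its last stationary state.

**Lemma 2.1.** *There is at most one solution for given data and a given signal.*

*Proof.* Let two solutions agree at $t_0$, and let $\mu$ be constant on $(t_0,t_0+h]$. Write $\Delta$ for their difference. By (3), $\sum_i\Delta q_i\operatorname{sgn}\Delta\varrho_i=0$, where the sum runs over all ports. By (2), a stationary pipe contributes a nonnegative amount, which is positive if the signs at its ends differ. A dynamic port has $\Delta q_i=\Delta\varrho_i-\Delta w_i$. Hence $\sum|\Delta\varrho_i|\le\sum|\Delta w_i|$, with both sums over the dynamic ports.

Let $E$ be the supremum of $|\Delta z|$ on the dynamic pipes during this interval. Integration along characteristics gives $E\le ChE$ for small $h$, so $E=0$. Then $\operatorname{sgn}\Delta\varrho$ agrees at the two ends of every pipe. It vanishes at a pressure node, hence at all nodes. Repeating this step proves the claim. □

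Let $\hat z$ be a *reference solution*, that is, a solution for $\mu\equiv1$. It is always compared with solutions for the same boundary data. Define
$$\eta_j(t)=\inf_{s\in\mathcal M_j}\|\hat z^j(t)-s\|,\qquad \eta_\mu(t)=\max_j\,(1-\mu_j(t))\,\eta_j(t),\qquad \eta(\mu)=\sup_t\eta_\mu(t).$$
Let $\operatorname{err}(\mu)=\sup_t\|z(t)-\hat z(t)\|$, with the value $\infty$ if the solution $z$ for $\mu$ does not exist. By definition,
$$\eta_\mu(t)\le\|z(t)-\hat z(t)\|. \tag{5}$$

Given weights $W_0,\dots,W_n>0$, the computational cost is
$$W(\mu)=\sum_{j=1}^n\Big(W_j\,|\{t:\mu_j(t)=1\}|+W_0\cdot\#\{\text{stationary phases of pipe }j\}\Big).$$
For $z_0=\hat z(0)$ and a tolerance $\delta$, the model switching problem is to find
$$W^*(\delta)=\inf\{W(\mu):\operatorname{err}(\mu)\le\delta\}. \tag{6}$$
As in [16], the cost accounts for the use of the dynamic model and for switching. We measure the error in the maximum norm rather than in $L^2$.

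## 3. Error estimates under arbitrary switching

We show that (5) can be reversed under the *friction condition*
$$R_j\,(d-1-\mathrm{Ma})\ \ge\ d-2+\nu,\qquad \nu>0. \tag{F}$$
For $d=3$ and small Mach numbers it requires that $R_j$ exceed approximately $1/2$. For a 10 km pipe with the parameters of [16], this means a velocity above approximately $0.34$ m/s.

**Theorem 3.1.** *Let $T<\infty$ and $\nu>0$, and let $\mathcal K\subset(0,\infty)\times\mathbb R$ be compact. There are $\delta_0,C>0$, depending only on these data and on the network, with the following property.*

*Let $\hat z$ be a reference solution with values in $\mathcal K$. Let $\mu$ be a signal such that $\hat z^j(t,x)$ satisfies (F) for all $x$ whenever $\mu_j(t)=0$. If $E_0=\|z_0-\hat z(0)\|$ and $E_0+\eta(\mu)\le\delta_0$, then the solution for $\mu$ exists and*
$$\eta(\mu)\le\operatorname{err}(\mu)\le C\big(E_0+\eta(\mu)\big).$$

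No bound on the number of switches and no dwell time are assumed. While a pipe is dynamic, its flow may be strongly transient and may reverse.

We first study how stationary pipes respond to their boundary values. Let $s\in\mathcal M_j$ have flux $\bar q\neq0$ and end densities $A,A'$ at the ports $i,i'$. Write $\Theta=2\theta_jL_j|\bar q|$, $m=m_i$ and $m'=m_{i'}$. Linearizing (2) at $s$ gives
$$A\varrho_i-A'\varrho_{i'}=\Theta q_i,\qquad q_{i'}=-q_i .$$
With the boundary conditions $\beta_i=g_i$ and $\beta_{i'}=g_{i'}$, the solution is $w_i=H_{ii}g_i+H_{ii'}g_{i'}$, where
$$H_{ii}=\frac{m'\Theta+(1-m')A'-m'A}{D},\qquad H_{ii'}=\frac{A'}{D},\qquad D=mm'\Theta+m(1-m')A'+m'(1-m)A. \tag{7}$$
Here $D>0$, since the existence of a pressure node excludes $m=m'=0$.

Select any set of pipes and a stationary state on each of them. Collect the blocks (7) in a matrix $H$, with zero blocks for the other pipes. Let $|H|$ be its entrywise absolute value.

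**Lemma 3.2.** *If the selected states satisfy (F), then $B=|H|N$ has spectral radius less than one.*

*Proof.* Let $\mathcal P$ be the set of ports at free nodes of degree at least two. The rows and columns of $N$ vanish outside $\mathcal P$, so it suffices to consider the restriction of $B$ to $\mathcal P$. For $k\in\mathcal P$ we have $0<m_k<1$ and $\sum_iN_{ik}=m_k$.

Fix $i\in\mathcal P$ on a selected pipe. Let $R=\Theta/A$ and $\mathrm{Ma}=|\bar q|/A$. By (2), $(A'/A)^2\ge1-R\,\mathrm{Ma}$, and hence $A'/A\ge1-R\,\mathrm{Ma}$. Condition (F) now gives
$$(d-1)(1-R)<1-R\,\mathrm{Ma}\le\min\{1,A'/A\}. \tag{8}$$

Put $\sigma_i=\sum_{l\in\mathcal P}m_l|H_{li}|$. Suppose first that $i'$ lies at a free node. Then $m'/(1-m')=d_{i'}-1\le d-1$, so (8) gives $H_{ii}>0$. Also $H_{i'i}=A/D>0$, and $\sigma_i=mH_{ii}+m'H_{i'i}=1$.

If $i'$ lies at a pressure node, then
$$\sigma_i=\frac{m|R-1|}{mR+1-m}<1.$$
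This is clear for $R\ge1$, and for $R<1$ it follows from $m(1-R)<1-m$, a consequence of (8). On pipes that are not selected, $\sigma_i=0$.

The nonnegative matrix $(m_lB_{lk}/m_k)_{l,k\in\mathcal P}$ thus has column sums $\sum_iN_{ik}\sigma_i/m_k\le1$. Suppose that its spectral radius is one. Then there is a nonempty set $\mathcal C\subset\mathcal P$ whose columns have sum one and are supported in $\mathcal C$.

Let $k\in\mathcal C$. Every other port $i$ at the same node has $\sigma_i=1$. Hence $i\in\mathcal C$, the node of $i'$ is free, and $i'\in\mathcal C$ unless that node has degree one. Exchanging $i$ and $k$ gives the same conclusions for $k$. By connectedness all nodes are free, a contradiction. □

*Proof of Theorem 3.1.* Let $\mathcal K'\subset(0,\infty)\times\mathbb R$ be a compact convex neighborhood of $\mathcal K$. The friction term is Lipschitz on $\mathcal K'$. Write $\eta=\eta(\mu)$.

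*Step 1: preliminaries.* Gronwall's inequality gives two facts about stationary states $s,\tilde s$ with values in $\mathcal K'$. First,
$$\|s-\tilde s\|+\|\partial_x(s-\tilde s)\|\le C|s(x)-\tilde s(x)|\quad\text{for every }x. \tag{9}$$
Second, for $|t-\tilde t|\le L_j/2$,
$$\|s-\tilde s\|\le C\big(\|\hat z^j(t)-s\|+\|\hat z^j(\tilde t)-\tilde s\|\big). \tag{10}$$
To see (10), let $t\le\tilde t$. Compare the solutions $\hat z^j$ and $s$ of (1) in the domain of dependence of $(\tilde t,L_j/2)$, and apply (9).

Consider a window $I=(t_0,t_0+h]$ with $h\le\min_jL_j/2$, and let $E=\|z(t_0)-\hat z(t_0)\|$. Select the pipes that are stationary at some time in $I$. By (10), each has one state $s_j\in\mathcal M_j$ with $\|\hat z^j(t)-s_j\|\le C\eta$ at all of its stationary times in $I$.

For small $\eta$, these states satisfy (F) with $\nu/2$. They therefore range over a compact set on which the flux does not vanish. Form $H$ and $B$ from them, and put $\phi=(\mathrm{Id}-B)^{-1}\mathbf 1$. Lemma 3.2 and compactness give
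$$1\le\phi_i\le C,\qquad B\phi\le\lambda\phi, \tag{11}$$
where $C$ and $\lambda<1$ are independent of the window and of the signal.

*Step 2: decoupled pipes.* Let $g$ be a Borel function on $I$ with one component per port, and let $\|g\|$ be its supremum. Assume $E+\eta+\|g\|\le\delta$, with $\delta$ small. Solve each pipe separately, following its own signal, with the boundary conditions
$$\beta_i(z)=\beta_i(\hat z)+g_i.$$
Let $\tilde z$ correspond to a second function $\tilde g$ with the same bound, and to the same state at $t_0$.

At a stationary time $t$, the inverse function theorem gives a stationary state near $s_j$ that depends smoothly on the two boundary values. Hence
$$\|z^j(t)-\hat z^j(t)\|\le C(\eta+\|g\|),\qquad \|z^j(t)-\tilde z^j(t)\|\le C\|g-\tilde g\|,$$
$$|w_i-\tilde w_i-(H(g-\tilde g))_i|(t)\le C\delta\|g-\tilde g\|.$$

A dynamic phase starts at a time $t'$ that is either $t_0$ or a stationary time. Its boundary conditions read $u_i=(1-2m_i)w_i+2\beta_i$, and each backward characteristic is reflected at most once. For small $h$, Picard iteration gives a solution with
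$$\|z^j(t)-\hat z^j(t)\|\le C(E+\eta+\|g\|),\qquad \|z^j(t)-\tilde z^j(t)\|\le C\|g-\tilde g\|. \tag{12}$$
The constants do not accumulate over the phases, because a stationary state depends only on the current boundary values.

Now trace the outgoing characteristic at port $i$ from time $t$ back to time $t'$. It ends within distance $h$ of that port. At time $t'$, the difference $z^j-\tilde z^j$ is zero or a difference of stationary states. By (9) and (12),
$$(w_i-\tilde w_i)(t)=(w_i-\tilde w_i)(t')+O(h\|g-\tilde g\|).$$
In either mode we therefore obtain
$$|w_i-\tilde w_i|(t)\le\sum_k|H_{ik}|\sup_I|g_k-\tilde g_k|+C(h+\delta)\|g-\tilde g\|. \tag{13}$$

*Step 3: coupling.* Given a Borel function $\omega$ on $I$, take $g=N\omega$ in Step 2 and put $\mathcal T\omega=w-\hat w$. By (4), a fixed point of $\mathcal T$ yields a solution on the network.

Use the norm $\sup_I\max_i|\omega_i|/\phi_i$. By (11) and (13), $\mathcal T$ has Lipschitz constant at most $\lambda+C(h+\delta)$ on a ball of radius $\delta/C$. Fix $h$ and $\delta$ so that this constant is less than one. By (12), $\mathcal T0=O(E+\eta)$. For small $E+\eta$ there is thus a fixed point of size $O(E+\eta)$, and (12) gives
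$$\sup_I\|z-\hat z\|\le C_1(E+\eta).$$
Iterating over $\lceil T/h\rceil$ windows proves existence and the upper bound. The lower bound is (5). □

## 4. Sharpness of the friction threshold

As $\mathrm{Ma}\to0$ and $\nu\to0$, the threshold in (F) tends to $(d-2)/(d-1)$. No smaller number can replace it.

**Theorem 4.1.** *Let $\alpha\equiv1$, and suppose that some pipe joins two free nodes of degree $d\ge3$. Let $0<R_*<(d-2)/(d-1)$, $\mathrm{Ma}_*>0$ and $T>0$. Then there are friction coefficients, constant boundary data, a stationary solution $\bar z$ and constants $c_0,C>0$ such that $R_j>R_*$ and $\mathrm{Ma}<\mathrm{Ma}_*$ everywhere for $\bar z$, and such that the following holds.*

*For every small $\eta>0$ there are a reference solution with $\sup_t\|\hat z(t)-\bar z\|\le\eta$ and a signal with at most $C\log(1/\eta)$ switching times. The solution for this signal with $z_0=\hat z(0)$ exists on $[0,T]$ and satisfies*
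$$\|z-\hat z\|_{L^2((0,T)\times\mathrm{network})}\ge c_0,\qquad\text{although }\ \eta(\mu)\le\eta .$$

*Proof.* Call the distinguished pipe $j_*$. Choose $\Theta_{j_*}\in(R_*,\frac{d-2}{d-1})$, and put $\Theta_j=M$ on all other pipes, with $M$ large. Choose distinct numbers $\pi_v$ and nodal densities $1+\kappa\pi_v$, with $\kappa>0$ small. On each pipe set
$$\bar q_j=\frac{\bar\varrho(0)^2-\bar\varrho(L_j)^2}{\Theta_j},\qquad \theta_j=\frac{\Theta_j}{2L_j|\bar q_j|}.$$
This defines a stationary solution $\bar z$, from which we read off the boundary data. As $\kappa\to0$, we have $R_j\to\Theta_j$ and $\mathrm{Ma}\to0$.

We alternate between two modes. In mode 1 only $j_*$ is dynamic, and in mode 2 only $j_*$ is stationary. Given the outgoing values $w_i$ of the dynamic pipes, the nodal densities solve a finite system of equations. As $\kappa\to0$, its linearization at $\bar z$ converges to
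$$\sum_{i\in v\text{ dynamic}}(p_v-w_i)+\sum_{i\in v\text{ stationary}}\frac{p_v-p_{v(i')}}{\Theta_{j(i)}}=0\qquad(v\text{ free}),$$
with $p_v=0$ at pressure nodes. Here $v(i')$ is the node of port $i'$ and $j(i)$ is the pipe of port $i$. The matrix is a grounded graph Laplacian and is positive definite.

For small $\kappa$, each mode thus defines a smooth map near $\bar z$ from the outgoing values of the dynamic pipes to those of the stationary pipes. Let $\Psi$ be the composition of the map for mode 1 with the map for mode 2. It acts on the two outgoing values of $j_*$ and fixes the values of $\bar z$.

We compute the limit of its derivative. Let $(y,y')$ be a perturbation of the two values. In mode 1, the discrete maximum principle bounds all $|p_v|$ by $\max\{|y|,|y'|\}$. The fluxes in the stationary pipes are therefore $O(1/M)$. Their outgoing values at the two nodes of $j_*$ equal $y$ and $y'$, respectively, up to $O(1/M)$.

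In mode 2 the pipe $j_*$ then receives $g=(my,my')+O(1/M)$, where $m=1-1/d$. By (7) with $A=A'=1$, the limiting derivative as $\kappa\to0$ and $M\to\infty$ has the eigenvalues
$$1\qquad\text{and}\qquad\frac{\Theta_{j_*}-2}{\Theta_{j_*}+2/(d-1)}<-1 .$$

Fix $M$ large and then $\kappa$ small. In eigenvector coordinates centered at the fixed point,
$$\Psi(\xi,\zeta)=(\lambda_1\xi,\lambda_2\zeta)+O(\xi^2+\zeta^2),\qquad |\lambda_1|>\max\{1,|\lambda_2|\}.$$
For a small $\delta_1>0$, points with $|\zeta|\le|\xi|\le\delta_1$ are mapped into the cone $|\zeta|\le|\xi|$, and $|\xi|$ grows by a factor between $(1+|\lambda_1|)/2$ and $2|\lambda_1|$. Starting from $(c_1\eta,0)$, the orbit therefore first reaches $|\xi|>\delta_1$ after $n_*=O(\log(1/\eta))$ steps, and it is then of size $O(\delta_1)$.

Prescribe the outgoing values $(c_1\eta,0)$ on $j_*$ and those of $\bar z$ on all other pipes. The coupling conditions determine the state at every port. Interpolating the deviations from $\bar z$ affinely gives an initial state $z_0$. For small $c_1$, its reference solution stays within $\eta$ of $\bar z$.

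Run the two modes alternately on $2n_*$ intervals of length $h$. In each mode, the incoming values of the dynamic pipes are smooth functions of their outgoing values, so Picard iteration gives a solution for small $h$. Every dynamic phase starts from a Lipschitz profile, so its outgoing values change by $O(h)$. By induction, the outgoing values of $j_*$ after $k\le n_*$ cycles differ from the $k$-th iterate of $\Psi$ by at most $C_kh$.

Choose $h$ so small that these differences are negligible compared with $\delta_1$ and that $2n_*h\le T/2$. Afterwards let all pipes be dynamic. If $\delta_1$ was chosen small enough, the solution continues up to $T$.

At time $2n_*h$ the pipe $j_*$ carries a stationary state $s$. By (9), $|s(x)-\bar z^{j_*}(x)|\ge\delta_1/C$ for all $x$. The solution remains equal to $s$ in the triangle of determinacy above this pipe. The area of its part below $T$ is bounded from below independently of $\eta$, which proves the claim. □

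## 5. Long time horizons

The constant obtained in Section 3 grows exponentially with $T$. We now remove this dependence for friction dominated flows.

**Theorem 5.1.** *Let $\Gamma\ge1$. There is $R_0$, depending only on $\Gamma$, the graph, the lengths and the factors $\alpha_i$, with the following property. For every $R\ge R_0$ and all friction coefficients there are $\delta_0,\gamma,C>0$, independent of $T$, such that if a reference solution satisfies*
$$\Gamma^{-1}\le\hat\varrho\le\Gamma,\qquad R\le R_j\le\Gamma R,\qquad \eta_j(t)\le\delta_0\qquad\text{for all }j,t,x, \tag{14}$$
*and if $E_0=\|z_0-\hat z(0)\|\le\delta_0$, then the solution exists for every signal $\mu$, and*
$$\|z(t)-\hat z(t)\|\le Ce^{-\gamma t}E_0+C\sup_{t'\le t}e^{-\gamma(t-t')}\eta_\mu(t'). \tag{15}$$

In particular, such stationary flows are locally exponentially stable under arbitrary model switching. Condition (14) also allows changes of load of order one, provided that they are slow.

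Let $\mathcal Z$ be the compact set of all $\bar z\in\prod_j\mathcal M_j$ with $(2\Gamma)^{-1}\le\bar\varrho\le2\Gamma$ and $R/2\le R_j\le2\Gamma R$. Fix $\bar z\in\mathcal Z$ and one pipe $[0,L]$. The linearization of (1) at $\bar z$ is
$$\varrho_t+q_x=0,\qquad q_t+\varrho_x=-rq+\sigma\varrho, \tag{16}$$
where $r=r_0/\bar\varrho$, $r_0=2\theta|\bar q|$ and $\sigma=-\bar\varrho'/\bar\varrho$. Since $\bar\varrho^2$ is affine, we have
$$r\asymp R,\qquad |r'|\le CR,\qquad |\sigma|+|\sigma'|\le C,$$
with constants depending only on $L$ and $\Gamma$. The stationary solutions of (16) are given by $q=\text{const}$ and $(\bar\varrho\varrho)'=-r_0q$.

With $u=\varrho+q$, $w=\varrho-q$, $a=(r-\sigma)/2$ and $b=(r+\sigma)/2$, system (16) becomes
$$u_t+u_x=-au+bw,\qquad w_t-w_x=au-bw. \tag{17}$$
For large $R$ we have $a,b>0$, so (17) obeys a comparison principle when the incoming values are prescribed. Junctions destroy this principle, because their reflection coefficient $2/d_i-1$ is negative for $d_i>2$. We shall prescribe densities instead and show that positivity almost survives.

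Consider (16) with zero initial state and prescribed end densities $g_k(t)$. The Picard series represents the solution at each point as a convolution of the data with locally finite measures. In particular, the outgoing values are $w_i=\sum_kK_{ik}*g_k$.

**Lemma 5.2.** *For large $R$ the following hold.*

(a) *The solution satisfies $\sup|z|\le C\sup|g|$.*

(b) *The negative part of each $K_{ik}$ has total mass $o(1/R)$ as $R\to\infty$, uniformly in $\bar z\in\mathcal Z$ and in the friction coefficient.*

(c) *The solution operator $U(t)$ for zero end densities satisfies $\|U(t)\|\le Ce^{-\gamma_0t}$, with $C,\gamma_0>0$ depending on $\bar z$.*

*Proof.* For (a) and (b) it suffices to consider smooth data vanishing for $t\le0$. All constants in Steps 1–3 are independent of $R$.

*Step 1: a cooperative system.* Choose a constant $\Lambda\ge0$, independent of $R$, with $a\Lambda\ge|r'|$. Put $Y=w_x+a\varrho-\Lambda w$. From $\varrho_t+\varrho_x=w_x$ and $w_t-w_x=2a\varrho-rw$ we obtain
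$$\begin{aligned}
\varrho_t+\varrho_x&=-a\varrho+\Lambda w+Y,\\
w_t&=a\varrho-(r-\Lambda)w+Y,\\
Y_t-Y_x&=(ab+a'-2a\Lambda)\varrho+(a\Lambda-r')w-bY.
\end{aligned}\tag{18}$$
For large $R$, all off-diagonal coefficients are nonnegative. Integration along characteristics therefore gives the following principle.

> **(P)** If a smooth solution of (16) on $[0,x_0]$ has $\varrho,w,Y\ge0$ initially, and if $\varrho(t,0)\ge0$ and $Y(t,x_0)\ge0$ for all $t$, then $\varrho,w,Y\ge0$ everywhere.

The second equation of (18) can also be written as
$$Y=w_t+(b-\Lambda)\varrho-(r-\Lambda)q. \tag{19}$$

*Step 2: boundedness and reflection.* Let $\mathcal A_0f$ be the solution of (16) with zero initial state, $\varrho(t,0)=f(t)$ and $Y(t,L)=0$. By (18), the last condition is an ordinary differential equation for the incoming value $w(t,L)$. The method of characteristics thus gives a unique smooth solution.

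Let $z^+$ be the stationary solution with
$$q=1/r_0,\qquad \bar\varrho\varrho=L-x+3\max\bar\varrho/r_0.$$
It has $\varrho\ge3q$. Hence $w\ge0$, and $Y\ge0$ by (19). Apply (P) to $Cz^+\pm\mathcal A_0f$, and also to $\mathcal A_0f$ itself when $f\ge0$. We find
$$|\mathcal A_0f|(t,x)\le C(L-x+1/R)\sup|f|,\qquad\text{and}\quad \varrho,w\ge0\ \text{ if }f\ge0. \tag{20}$$

Define $\mathcal A_L$ by reflecting the pipe. We seek the solution with end densities $(g_0,g_L)$ in the form $\mathcal A_0f_0+\mathcal A_Lf_L$. By (20), the equations for $(f_0,f_L)$ are the identity plus off-diagonal operators of norm $O(1/R)$. These operators delay supports by $L$, so their Neumann series preserves smoothness. This proves (a).

Now let $g_L=0$ and $|g_0|\le1$. Then $f_L=O(1/R)$ and $f_0=g_0+O(R^{-2})$. By (20),
$$|z(t,L)|\le C/R,\qquad\text{and}\quad \varrho\ge-C/R,\quad w(t,0)\ge-C/R^2\ \text{ if }g_0\ge0. \tag{21}$$
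The last bound and its mirror image prove (b) for $i=k$.

*Step 3: transmission.* Let $g_0=0$ and $0\le g_L\le1$. By symmetry, it remains to show that $w(t,0)\ge-o(1/R)$. Put $x_0=L/2$ and $\kappa=r(x_0)/2$. We first claim that, uniformly in $t$ and in $0\le t'\le1/\kappa$,
$$|q(t,x_0)|+|z(t,x_0)-z(t-t',x_0)|=o(1). \tag{22}$$

Rescale $t$ and $x-x_0$ by the factor $\kappa$, and let $\ell=R^{1/3}$. For $|x|\le\ell$ in the new variables, the coefficients of (17) are $1+O(\ell/R)$. By (a) and Duhamel's formula, replacing them by $1$ during a time $\ell$ changes the solution at $x=0$ by $O(\ell^2/R)=o(1)$.

For $a=b=1$ on the line, the solution operator of (17) is convolution with Goldstein's kernel [12]. With $y=\sqrt{t^2-x^2}$ and $|x|<t$, its off-diagonal and diagonal entries are
$$\tfrac12e^{-t}I_0(y)\qquad\text{and}\qquad e^{-t}\delta_{\pm t}+\tfrac12e^{-t}(t\pm x)I_1(y)/y .$$
They are nonnegative, and their masses tend to $1/2$ as $t\to\infty$. The Bessel functions satisfy $I_0(y),I_1(y)\sim e^y/\sqrt{2\pi y}$.

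By Scheffé's lemma, at all times in $[\ell-1,\ell]$ every entry is within $o(1)$, in total variation, of one half of the centered Gaussian of variance $\ell$. Hence $u$ and $w$ at the two times in (22) all equal the same average of an earlier state, up to $o(1)$. This proves (22).

Return to the original variables and set
$$\tilde z(t)=\kappa\int_0^{1/\kappa}z(t-t')\,dt'.$$
At $x_0$, (21) and (22) give $\tilde\varrho\ge-C/R$, $\tilde q=o(1)$ and $\tilde w_t=o(R)$. By (19), $\tilde Y(t,x_0)\ge-o(R)$.

The stationary solution $z^-$ with $q=-1/r_0$ and $\bar\varrho\varrho=x$ has $\varrho,w,Y\ge0$ and $Y(x_0)\ge R/C$. Thus (P) applies to $\tilde z+\delta z^-$ for some $\delta=o(1)$. It gives
$$\tilde w(t,0)\ge-\delta/r_0=-o(1/R).$$
On $[0,x_0]$, the solution $z-\tilde z$ has the end densities $0$ and $o(1)$. The first bound in (21), applied to the reflected half pipe, gives $(w-\tilde w)(t,0)=o(1/R)$. This completes (b).

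*Step 4: decay.* Set $q=x/r_0$ and $\bar\varrho\varrho=C_2-x^2/2$. For large $C_2$ this defines positive functions $u,w$ that satisfy both equations in (17) with the excess $1/r_0$. After multiplication by $e^{-\gamma_1t}$, with $\gamma_1>0$ small, they are still a supersolution. By comparison, every solution satisfies
$$\|z(t)\|\le Ce^{-\gamma_1t}\|z(0)\|+C\sup_{t'\le t}e^{-\gamma_1(t-t')}\max_i|u_i(t')|. \tag{23}$$

Write $U(t)z_0=z^0(t)-z^1(t)$. Here $z^0$ starts from $z_0$ and has zero incoming values, while $z^1$ starts from zero and has the same end densities $g$ as $z^0$. By (23), $z^0$ decays exponentially. By (a), the measures $K_{ik}$ are finite. Hence the incoming values $2g-K*g$ of $z^1$ tend to zero, uniformly for $\|z_0\|\le1$. Applying (23) again gives $\|U(t)\|\to0$, and the semigroup property gives (c). □

By (a) and (c), the convolution kernels have exponentially small tails, uniformly in $x$. Data that have been constant since $t=-\infty$ therefore produce the stationary solution of (16) with these end densities. In particular, the total masses $\bar K_{ik}$ of the $K_{ik}$ are
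$$\bar K_{ii}=1-\bar\varrho_i/\Theta,\qquad \bar K_{ii'}=\bar\varrho_{i'}/\Theta,\qquad \Theta=r_0L. \tag{24}$$

*Proof of Theorem 5.1.* Write $e=z-\hat z$. On a bounded time interval starting at $0$, let $\|f\|_\gamma=\sup_te^{\gamma t}\|f(t)\|$, where $e^{\gamma t}$ is the exponential.

*Step 1: an estimate near one stationary state.* Fix $\bar z\in\mathcal Z$. Assume that $\|\hat z-\bar z\|\le\delta$ and $\|e\|\le\delta$ on the interval. We show that, for small $\delta,\gamma>0$ depending on $\bar z$,
$$\|e\|_\gamma\le C\big(E_0+\|\eta_\mu\|_\gamma\big), \tag{25}$$
with $C$ independent of the interval and of the signal.

On a dynamic pipe, $e$ solves (16) with a source bounded by $C\delta|e|$. On a stationary pipe, compare $z^j(t)$ with a state in $\mathcal M_j$ closest to $\hat z^j(t)$. Near $\bar z$, stationary states depend smoothly on their end densities. Hence $e^j(t)$ is the stationary solution of (16) with the same end densities, plus a remainder bounded by $C(\delta\|e(t)\|+\eta_\mu(t))$. Put
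$$X=E_0+\|\eta_\mu\|_\gamma+\delta\|e\|_\gamma .$$

Fix a time $t$ and a pipe. If the pipe has a last stationary time $t'\le t$, let $g$ be the end densities of $e^j$ on $[t',t]$, continued by their values at $t'$ to all earlier times. If it has none, continue them by zero to negative times. Lemma 5.2(c) and Duhamel's formula give, for $\gamma<\gamma_0$,
$$e^j(t)=\text{response of (16) to the end densities }g\ +\ O(e^{-\gamma t}X). \tag{26}$$

Let $p_v$ now denote the error in the nodal variable. It vanishes at pressure nodes. At free nodes, (3) gives
$$D_vp_v=\sum_{i\in v}w_i,\qquad D_v=\sum_{i\in v}1/\alpha_i ,$$
where $w_i$ are the outgoing values of $e$.

For a vector $\phi$ on the nodes that vanishes at the pressure nodes, put $\phi_i=\phi_{v(i)}/\alpha_i$. At free nodes define
$$(\mathcal L\phi)_v=\sum_{i\in v}\frac{\bar\varrho_i\phi_i-\bar\varrho_{i'}\phi_{i'}}{\Theta_{j(i)}}.$$
The matrix $\mathcal L$ has nonpositive off-diagonal entries and nonnegative column sums. The column sums are positive at the neighbors of pressure nodes, and every free node is linked to such a neighbor by nonzero entries. Thus $\mathcal L$ is invertible with a nonnegative inverse, see [2, Chapter 6].

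The weights $R\bar\varrho_i/(\alpha_i\Theta_{j(i)})$ lie in a compact subset of $(0,\infty)$ that is independent of $R$. The solution of $\mathcal L\phi=\mathbf 1/R$ therefore satisfies $C^{-1}\le\phi_v\le C$ at the free nodes, uniformly in $R$ and $\bar z$. By Lemma 5.2(b) and (24),
$$\sum_{i\in v}\sum_k\|K_{ik}\|_{\mathrm{TV}}\,\phi_k=D_v\phi_v-1/R+o(1/R).$$
This is where $R_0$ is chosen. For $R\ge R_0$ and then $\gamma$ small enough,
$$\sum_{i\in v}\sum_k\phi_k\int_0^\infty e^{\gamma t}\,d|K_{ik}|(t)\le D_v\phi_v-\frac1{2R}. \tag{27}$$

Let $M=\sup e^{\gamma t}|p_v(t)|/\phi_v$, taken over all times and free nodes. The continued data in (26) satisfy $|g_k(t'')|\le Me^{-\gamma t''}\phi_k$ for all $t''\le t$. By (26) and (27),
$$D_ve^{\gamma t}|p_v(t)|\le M\big(D_v\phi_v-1/(2R)\big)+CX .$$
Hence $M\le CX$, where $C$ now depends on $R$. Using (26) in the interior of the pipes gives $\|e\|_\gamma\le CX$. For small $\delta$ the term $\delta\|e\|_\gamma$ can be absorbed, and (25) follows.

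*Step 2: continuation.* Cover $\mathcal Z$ by finitely many balls with centers $\bar z$ and radii $\delta(\bar z)/2$, where $\delta(\bar z)$ is from Step 1. Choose $T_*$ so that $Ce^{-\gamma T_*}\le1/2$ for the constants of all these centers.

For small $\delta_0$, (14) places $\hat z(t)$ within $\delta_0$ of $\mathcal Z$. By (10), $\hat z$ varies by at most $C(1+T_*)\delta_0$ on any interval of length $T_*$. On such an interval it thus stays within $\delta(\bar z)$ of one center.

By (2), the states in $\mathcal Z$ have $R_j\mathrm{Ma}\le C(\Gamma)$. After enlarging $R_0$, the reference solution therefore satisfies (F) with $\nu=1$. If $\|e(t_0)\|$ and $\delta_0$ are small, Theorem 3.1 gives existence on $[t_0,t_0+T_*]$ and the bound on $e$ needed in Step 1. By (25),
$$\|e(t_0+T_*)\|\le\tfrac12\|e(t_0)\|+C\sup_{(t_0,t_0+T_*]}\eta_\mu .$$
By induction, $\|e(kT_*)\|\le C\delta_0$ for all $k$, so the argument can be continued up to $T$. Summing the geometric series, and using (25) on the last interval, gives (15) with any sufficiently small rate $\gamma$. □

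The proof also covers the regularization used in [16]. There, both time derivatives in (1) are multiplied by $\varepsilon_j(t)$, which equals $1$ if $\mu_j(t)=1$ and $\bar\varepsilon\in(0,1)$ otherwise.

**Proposition 5.3.** *Under the assumptions of Theorem 5.1, let $\hat z$ be $C^1$ with $\|\partial_t\hat z\|\le\delta_0$. For sufficiently small $\delta_0$, the regularized system has a solution for every signal. It satisfies (15) with $\eta_j(t)$ replaced by $\|\partial_t\hat z^j(t)\|$, and all constants are independent of $\bar\varepsilon$.*

*Proof.* On pipe $j$ use the time variable $\int_0^tdt'/\varepsilon_j(t')$. The error then solves (16) with the nonlinear source of Step 1 and the additional source $(1-\varepsilon_j)\partial_t\hat z^j$. A lag $\ell$ in this variable is a lag of at most $\ell$ in $t$. Hence (26), (27) and (25) remain valid, with the data continued by zero to negative times.

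For existence, cut off the argument $e$ of the nonlinear source at $|e|=\delta$. The system is then globally Lipschitz and has a solution. Estimate (25) holds for it and shows that the cutoff is inactive when $\delta_0$ and the initial error are small. This replaces the use of Theorem 3.1 in Step 2. □

## 6. Quasi-optimality and a solution method

The indicator $\eta_j(t)$ involves only one pipe and one time, and it does not depend on the signal. The two-sided estimate therefore decouples problem (6). Assume that $\hat z$ is continuous, so that each $\eta_j$ is continuous, and let $z_0=\hat z(0)$.

---

**Algorithm 1** Model switching by thresholding

**Require:** reference solution $\hat z$, threshold $\delta\ge0$

1. For each pipe $j$, determine the connected components $[t',t'']$ of $\{t:\eta_j(t)\le\delta\}$.
2. Set $\mu_j^\delta=0$ on $(t',t'']$ for each component with $W_j(t''-t')>W_0$.
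3. Set $\mu_j^\delta=1$ at all other times, and return $\mu^\delta$.

---

Only finitely many components are used in line 2, so $\mu^\delta$ is a switching signal. Like the method in [16], the algorithm needs the reference solution. It needs no adjoint and no trial simulation of a switched system.

**Corollary 6.1.** *Suppose that $\hat z$ takes values in a compact subset of $(0,\infty)\times\mathbb R$ and satisfies (F) everywhere. Then, with $\delta_0$ and $C\ge1$ from Theorem 3.1,*
$$\operatorname{err}(\mu^\delta)\le C\delta\qquad\text{and}\qquad W(\mu^\delta)\le W^*(\delta)\qquad\text{for all }0\le\delta\le\delta_0 .$$
*For the penalized cost $J=\operatorname{err}^2+W$,*
$$\inf_{0\le\delta\le\delta_0}J(\mu^\delta)\le C^2\inf\{J(\mu):\operatorname{err}(\mu)\le\delta_0\}.$$
*Under the assumptions of Theorem 5.1, the same holds with $\delta_0$ and $C$ independent of $T$.*

*Proof.* We have $\eta(\mu^\delta)\le\delta$, so the error bound follows from Theorem 3.1 or Theorem 5.1.

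Let $\mu$ be any signal with $\operatorname{err}(\mu)\le\delta$. By (5), each stationary phase of pipe $j$ lies in a component $[t',t'']$ from line 1. On this component, $\mu$ saves at most $\max\{0,W_j(t''-t')-W_0\}$ compared with the fully dynamic simulation. The signal $\mu^\delta$ saves exactly this amount. Summing over components and pipes gives $W(\mu^\delta)\le W(\mu)$.

For the penalized cost, apply both bounds with $\delta=\operatorname{err}(\mu)$. □

The comparison is with all switching signals, including those that switch very rapidly or exploit cancellation of errors between pipes.

## 7. Conclusion

Under an explicit friction condition, small model errors in a gas network do not accumulate with the number of switches. The optimal switching problem can then be solved globally, up to a constant factor in the tolerance. Below the threshold, switching alone can destroy an accurate simulation. Since the friction number is proportional to length and velocity, the risk lies with short or weakly loaded pipes between junctions, which are otherwise natural candidates for the stationary model.

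The long time estimate requires nearly stationary flow, and our proof does not give an explicit value of $R_0$. It remains open whether $R_0$ can be chosen independently of the size of the network. It also remains open whether a causal rule, without access to the reference solution, can achieve the cost bound of Corollary 6.1.
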